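# Undecidability of convergence in many-valued weighted knowledge bases with typicality and curved activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted knowledge bases with typicality describe multilayer perceptrons in a fuzzy logic. In practice they are queried after rounding the activation function to $n+1$ truth degrees, and the complexity of this task is known when $n$ is given. We prove that it is undecidable whether the finitely-valued answers agree with the fuzzy answer for all large $n$. This holds for every monotone activation that is three times continuously differentiable and not affine on some interval, including the logistic function. It holds already for networks with rational weights and one hidden layer of fixed width. If the values of the activation at rational points can also be compared effectively with rationals, then no computable number of truth degrees suffices, and entailment for all large $n$ is $\Sigma^0_2$-complete once two non-defeasible inclusions are allowed. For piecewise affine activations with rational coefficients and breakpoints, entailment for all large $n$ is decidable.

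## 1 Introduction

Description logics (DLs) with a typicality operator express properties that admit exceptions. The inclusion $\mathbf T(C)\sqsubseteq D$ asks that the most typical members of $C$ belong to $D$ (Giordano et al. 2009), in the tradition of the conditionals of Kraus et al. (1990). In a *weighted* knowledge base (KB) each such inclusion carries a positive or negative weight. Under the $\varphi$-coherent semantics, the degree of membership in $C$ is obtained by applying an activation function $\varphi$ to the weighted sum of the degrees of the properties of $C$. A multilayer perceptron is then a weighted KB over the truth space $[0,1]$, and a typicality query is a statement about the inputs that activate a unit most (Giordano and Theseider Dupré 2021; Giordano 2021).

Since fuzzy DLs are often undecidable, Giordano and Theseider Dupré (2022) proposed to approximate this semantics. They replace $[0,1]$ by $\{0,\frac1n,\dots,1\}$, and $\varphi$ by its rounding $\varphi_n$. For the role-free language, Alviano et al. (2023) proved that entailment over a given finite truth space is $\mathrm P^{\mathrm{NP}[\log]}$-complete, and gave encodings that handle networks with hundreds of units. The approach has been applied to the verification of trained networks (Alviano et al. 2024).

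These results leave the choice of $n$ to the user. The experiments of Alviano et al. (2023) show that more degrees cost more time, and point to a trade-off between accuracy and resources. To use such a trade-off, one needs to know whether the answer settles as $n$ grows, whether it settles on the fuzzy answer, and from which $n$ on.

This paper shows that, for the logistic function and many other activations, no algorithm answers any of these three questions. After the background (Section 2), we give upper bounds (Section 3). Entailment for all large $n$ is decidable for rational piecewise affine activations. It is in $\Sigma^0_2$ for *effective* activations, those whose values at rational points can be compared with rationals by an algorithm.

The main result concerns *curved* activations, which include every activation that is $C^3$ and not affine on some interval (Section 4). For each of them we reduce the halting problem to networks with one hidden layer of fixed width. The fuzzy degree of the query is always $0$. Its finitely-valued degrees tend to $0$ if the machine halts, and are eventually $1$ otherwise. For curved effective activations we then match the $\Sigma^0_2$ upper bound, using two non-defeasible inclusions (Section 5). Finally, for feedforward networks with Lipschitz activations, we observe that a small slack in the definition of typical elements makes their least degree of membership in a concept converge to the fuzzy value (Section 6).

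The undecidability is created by rounding. For the softsign activation, fuzzy entailment in the role-free language is decidable, while the limit of its approximations is not. The proof builds a network whose output is largest when many rounding errors are extreme at once, and shows that this event can be made to certify a solution of a Diophantine equation.

## 2 Weighted $\mathcal{LC}$ with typicality over growing truth spaces

We follow the definitions of Alviano et al. (2023). For an integer $n\ge1$, called the *precision*, let $\mathcal C_n=\{0,\frac1n,\dots,1\}$, and let $\mathcal C_\infty=[0,1]$. An *activation* is a non-decreasing function $\varphi:\mathbb R\to[0,1]$. Its rounding to the nearest degree, as defined by Giordano and Theseider Dupré (2022), is
$$\varphi_n(t)=\tfrac1n\left\lceil n\varphi(t)-\tfrac12\right\rceil .$$
We put $\varphi_\infty=\varphi$.

*Concepts* are built from concept names, $\top$ and $\bot$ with $\sqcap$, $\sqcup$ and $\neg$. An interpretation over $\mathcal C_n$ has a non-empty domain, maps individual names to elements, and gives each element $y$ a degree in $\mathcal C_n$ for each concept name. The degree $C(y)$ of a concept is computed by reading $\top,\bot,\sqcap,\sqcup,\neg$ as $1,0,\min,\max$ and $a\mapsto1-a$. The implication $a\rhd b$ is $1$ if $a\le b$, and $b$ otherwise. The degree of $C\sqsubseteq D$ is $\inf_y C(y)\rhd D(y)$. The degree of $y$ in $\mathbf T(C)$ is $C(y)$ if $y$ maximizes $C$ over the domain, and $0$ otherwise.

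A *weighted KB* $K=\langle\mathcal T,\mathcal D,\mathcal A\rangle$ consists of finite sets of inclusions $C\sqsubseteq D\ \theta\alpha$, of weighted typicality inclusions $(\mathbf T(C)\sqsubseteq D,w)$, and of assertions $C(a)\ \theta\alpha$, where $\theta\in\{\ge,>,\le,<\}$. A *query* has the form $\mathbf T(C)\sqsubseteq D\ \theta\alpha$ and uses concept names of $K$. The operator $\mathbf T$ occurs nowhere else, and all weights and thresholds are rational. A concept $C$ is *distinguished* if $\mathbf T(C)$ occurs in $\mathcal D$, and then
$$\mathit{weight}_C(y)=\sum_{(\mathbf T(C)\sqsubseteq D,w)\in\mathcal D}w\cdot D(y).$$

**Definition 1 (Entailment at precision $n$).** Let $n$ be finite or $\infty$. A *$\varphi_n$-coherent model* of $K$ is an interpretation over $\mathcal C_n$ that satisfies $\mathcal T$ and $\mathcal A$, and has $C(y)=\varphi_n(\mathit{weight}_C(y))$ for all elements $y$ and distinguished concepts $C$. It is *canonical* if it realizes every valuation of the concept names of $K$ that is realized in some $\varphi_n$-coherent model. We write $K\models_nQ$ if the query $Q$ holds in all canonical $\varphi_n$-coherent models. We say that $K$ *eventually entails* $Q$ if $K\models_nQ$ for all sufficiently large finite $n$.

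It is convenient to restate this in terms of valuations. A *state* of $K$ is a valuation $y$ of its concept names in $\mathcal C_n$ that satisfies the coherence equations, and has $(C(y)\rhd D(y))\ \theta\ \alpha$ for every inclusion in $\mathcal T$ with $\theta\in\{\ge,>\}$. Every element of a model carries a state, and a model remains a model when an element carrying any state is added. So a canonical model realizes exactly the states. It exists if and only if:

- there is a state;
- every inclusion in $\mathcal T$ holds when the infimum ranges over all states; and
- for each individual name, some state satisfies all of its assertions.

If there is no canonical model, every query is entailed. Otherwise $K\models_n\mathbf T(C)\sqsubseteq D\ \theta\alpha$ if and only if $\deg_n\ \theta\ \alpha$, where
$$\deg_n=\inf\{\,C(y)\rhd D(y)\ :\ y\text{ is a state maximizing }C\,\}\tag{1}$$
and $\inf\emptyset=1$. We call $\deg_n$ the *degree* of $\mathbf T(C)\sqsubseteq D$ at precision $n$.

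A KB is *feedforward* if $\mathcal T=\mathcal A=\emptyset$, its typicality inclusions link concept names to concept names or to $\top$, and these links form no cycle. The names that are not distinguished are its *inputs*, and each valuation of the inputs extends to exactly one state. The KB has *one hidden layer* if its distinguished names are some hidden names, which depend only on the inputs and $\top$, and an output, which depends only on the hidden names and $\top$.

**Definition 2 (Classes of activations).** An activation $\varphi$ is:

- *effective* if $\varphi(r)\le s$ is decidable for rational $r,s$;
- *rational piecewise affine* if $\mathbb R$ splits into finitely many intervals with rational or infinite endpoints, on each of which $\varphi$ is affine with rational coefficients;
- *curved* if, on some non-empty open interval, $\varphi''$ exists and is continuous, nowhere zero and monotone (possibly constant).

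An activation that is $C^3$ and not affine on some open interval is curved. Indeed, $\varphi''\neq0$ on a subinterval, where $\varphi'''$ either vanishes identically or has constant sign on a further subinterval. The logistic function $1/(1+\exp(-t))$ and the softsign function $\frac12+\frac{t}{2+2|t|}$ are curved and effective. For the former, effectiveness holds because its values at non-zero rationals are computable and irrational.

## 3 Upper bounds for eventual entailment

If $\varphi$ is effective, the states at a finite precision can be listed. So $K\models_nQ$ is decidable uniformly in $K$, $Q$ and $n$, and eventual entailment has the form $\exists n_0\,\forall n\ge n_0$ over a decidable relation.

Suppose next that $\varphi$ is rational piecewise affine. Represent each degree $k/n$ by the integer $k$, and treat $n$ as one more integer variable. For each concept $C$, the integer $nC(y)$ is definable in Presburger arithmetic, and $W=n\cdot\mathit{weight}_C(y)$ is a rational linear combination of such integers. The piece containing $W/n$ is found by comparing $W$ with rational multiples of $n$. On a piece where $\varphi(t)=at+b$, coherence reads
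$$nC(y)-\tfrac12<aW+bn\le nC(y)+\tfrac12 .$$
Thresholds become comparisons with $\alpha n$. By the description in Section 2, the set $\{n:K\models_nQ\}$ is therefore defined by a Presburger formula. Quantifier elimination (Presburger 1929) shows that it is ultimately periodic, and computes a threshold and a period.

For $n=\infty$, the same description makes $K\models_\infty Q$ a first-order sentence over the real field expanded by $\varphi$. For softsign this theory is decidable (Tarski 1951). For the logistic function it is decidable if Schanuel's conjecture holds (Macintyre and Wilkie 1996). We have obtained the following bounds.

**Theorem 1 (Upper bounds).** *Eventual entailment is in $\Sigma^0_2$ for every effective activation, and is decidable for every rational piecewise affine activation. Fuzzy entailment is decidable for softsign and, under Schanuel's conjecture, for the logistic function.*

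## 4 Undecidability of convergence with one hidden layer

The lower bound needs only a very small part of the language.

**Theorem 2 (The limit of the finitely-valued degrees encodes halting).** *Let $\varphi$ be a curved activation. From a Turing machine $z$ one can compute a feedforward KB $K_z$ with one hidden layer, an output $O$ and an input $D$, such that the degrees of $\mathbf T(O)\sqsubseteq D$ satisfy:*

1. *$\deg_\infty=0$;*
2. *if $z$ halts, then $\deg_n\to0$;*
3. *if $z$ does not halt, then $\deg_n=1$ for all sufficiently large finite $n$.*

*The number of hidden names does not depend on $z$.*

The reduction is from Hilbert's tenth problem. A *system* $E$ is a finite set of equations
$$x_i=c,\qquad x_i+x_j=x_k,\qquad x_k=x_i(x_i+1)$$
in unknowns $x_1,\dots,x_m$ ranging over the positive integers, where the constants $c$ are positive integers.

From an index of a recursively enumerable set of tuples of positive integers, one can compute a system whose solutions project onto exactly that set. This is the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1993), followed by a routine normalization. Move negative terms of the polynomial equation to the other side, add $1$ to both sides, and name all subterms. Then replace each product $u=xy$ by $(x+y)(x+y+1)=x(x+1)+y(y+1)+u+u$.

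### Probes

On the interval given by curvedness, $\varphi'$ is non-negative and strictly monotone, hence positive. We can therefore fix rationals $t_0$ and $\ell>0$ such that, on $\mathbb I=[t_0,t_0+\ell]$, the function $\varphi''$ is continuous, monotone and of constant sign $\sigma\in\{1,-1\}$, and
$$\varphi'>0,\qquad 0<\varphi<1,\qquad \max_{\mathbb I}|\varphi''|\le\tfrac43\min_{\mathbb I}|\varphi''|.\tag{2}$$
For finite $n$ and $t\in[0,\ell]$ put
$$f(t)=\sigma n\varphi(t_0+t),\qquad F(t)=\sigma n\varphi_n(t_0+t).$$
Then $f''>0$, and $F(t)$ is an integer nearest to $f(t)$. Ties are always broken in the same direction, so two values of $F-f$ differ by less than $1$.

A *probe* is a triple $p=(t,a,b)$ of non-negative reals with $t+a+b\le\ell$. Its *corners* are $t$, $t+a$, $t+b$ and $t+a+b$. Let
$$\mu(p)=f(t+a+b)-f(t+a)-f(t+b)+f(t),$$
and let the integer $M(p)$ be the same expression with $F$ in place of $f$. Then
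$$\mu(p)=ab\,f''(\xi)\ \text{ for some }\xi\in[t,t+a+b],\qquad |M(p)-\mu(p)|<2.\tag{3}$$
In general $M(p)$ is a poor estimate of $\mu(p)$, but its extreme values give exact information: $M(p)=-1$ implies $\mu(p)<1$, and $M(p)=3$ implies $\mu(p)>1$.

### The linear constraints

Given a system $E$, we list homogeneous linear inequalities over non-negative real variables, together with some triples of these variables to be used as probes.

Each variable is a *position* or a *size*. We start with positions $w_0,w_1,s_0,\dots,s_m$ and sizes $e,h,Y,Z,Z'$, and abbreviate $X_i=s_i-s_0$. Except in item (c) below, each probe $(t,a,b)$ consists of a fresh position and two fresh sizes. A probe is *low*, with target $-1$, or *high*, with target $2$ or $3$, or a *guard*.

We use two gadgets, whose arguments are linear forms.

- $\mathit{Inv}(X,A)$ consists of a low probe $(t,a,b)$, a high probe $(t',a',b')$ with target $3$, and the inequalities
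$$a'\le X\le a,\qquad A-h\le b,\qquad b'\le A+h,\qquad 2b'\le3b.$$
- $\mathit{Quad}(X,X')$ consists of fresh sizes $A_1,A_2$ and the gadgets $\mathit{Inv}(X,A_1)$, $\mathit{Inv}(X+e,A_2)$ and $\mathit{Inv}(X',A_1-A_2)$.

The full list is as follows.

**(a) Scale.** The inequalities $e\le2X_i$ and $X_i\le Z$ for $i=1,\dots,m$; the inequalities $Z\le Z'$ and $1000Z'\le Y$; the gadgets $\mathit{Inv}(e,e)$ and $\mathit{Quad}(Z,Z')$. In particular $Y\ge500e$.

**(b) Tolerance.** A low probe $p^{\rm tol}=(t,a,b)$ with $a\ge Y$ and $b\ge h$.

**(c) Integrality.** For $i=0,\dots,m$, a high probe $p_i=(s_i,e,b_i)$ with target $2$, where $b_i$ is a fresh size and $b_i\le h$.

**(d) Equations.** For each equation of $E$, according to its form,
$$|X_i-ce|\le h,\qquad |X_i+X_j-X_k|\le h,\qquad\text{or}\qquad \mathit{Quad}(X_i,X_k).$$

**(e) Window.** The probes in (a)–(d) are called *inner*. Each inner probe $(t,a,b)$ satisfies $w_0\le t$ and $t+a+b\le w_1$. There are two guards $p^\pm=(t^\pm,a^\pm,b^\pm)$ with $e\le a^-\le a^+$ and $Y\le b^-\le b^+$. If $|\varphi''|$ is non-decreasing on $\mathbb I$, we require $t^-+a^-+b^-\le w_0$ and $w_1\le t^+$. Otherwise we require $t^++a^++b^+\le w_0$ and $w_1\le t^-$.

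**(f) Flag.** A low probe $(t_d,d,b_d)$ with $X_1-\frac32e\le b_d$.

To see the intent, measure sizes in units for which $\mu(t,a,b)\approx ab$, and suppose that $M$ meets all targets. Then $\mathit{Inv}(X,A)$ forces $A\approx1/X$, and so $e\approx1$. The gadget $\mathit{Quad}(X,X')$ forces $1/X'\approx1/X-1/(X+1)$, that is, $X'\approx X(X+1)$. The probes $p_i$ force each $X_i$ close to an integer. The probe $p^{\rm tol}$ and the guards keep all errors so small that the equations hold exactly. The flag forces $d$ to be small unless $x_1=1$.

### The knowledge base

Let $H$ be the number of high probes, $H'$ the number of low probes, and $L=2H+1$. Define the *score* $S$ and the positive integer $B$ by
$$S=\sum_{p\text{ high}}M(p)-L\Big(\sum_{p\text{ low}}M(p)+M(p^+)-M(p^-)\Big),\qquad B=\sum_{p\text{ high}}\mathit{target}(p)+L(H'+3).$$

The linear constraints will hold by construction. The variable $d$ occurs in no constraint other than $d\ge0$. The remaining variables range over a rational polyhedral cone in the non-negative orthant. One can compute non-zero integer vectors $\mathbf g_1,\dots,\mathbf g_r$ in this cone such that each of its integer points is a non-negative integer combination of them (Schrijver 1986, Theorem 16.4). Choose positive rationals $\rho$ and $\omega$ with
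$$\rho\Big(1+\sum_j\|\mathbf g_j\|_1\Big)\le\ell,\qquad \rho\max_{\mathbb I}\varphi'\le\tfrac14,\qquad \omega\min_{\mathbb I}\varphi'\ge1,$$
and let $t_1=t_0+\ell/2$. The KB $K_E$ has three layers.

- The inputs are $V_1,\dots,V_r$ and $D$. Their degrees set $d=\rho(1-D)$, and set the vector of the remaining variables to $\rho\sum_jV_j\mathbf g_j$.
- For each corner $u$ of each probe there is a hidden name with weight $t_0+u$. This is a rational affine function of the inputs, and its constant term is attached to $\top$.
- The output $O$ has weight $t_1+\omega S/n$. The hidden name for $u$ has degree $\sigma F(u)/n$, so $S/n$ is a linear combination of hidden degrees whose coefficients do not depend on $n$.

Only finitely many constants depending on $\varphi$ are used, so $K_E$ is computable from $E$.

Every input yields a vector that satisfies the constraints and has coordinate sum at most $\ell$. In particular all listed triples are probes. Call the multiples of $\rho/n$ the *grid*. We have the following converse.

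**(R)** *Suppose a vector on the grid satisfies the constraints, has $d\le\rho$, and its other coordinates sum to at most $\rho$. Then it comes from an input over $\mathcal C_n$.*

Indeed, those other coordinates form a vector $\frac\rho n\sum_jk_j\mathbf g_j$ with integers $k_j\ge0$. Each $\mathbf g_j$ is non-negative and has norm at least $1$, so $\sum_jk_j\le n$.

### Correctness

Let $\kappa$ and $(1+\delta)\kappa$ be the minimum and the maximum of $f''$ on the window $[w_0,w_1]$. By (2), $0\le\delta\le\frac13$. Since $f''$ is monotone, (3) and (e) give
$$\mu(p^+)-\mu(p^-)\ \ge\ a^+b^+(1+\delta)\kappa-a^-b^-\kappa\ \ge\ eY\delta\kappa\ \ge\ 0.\tag{4}$$
Call an input *tight* if $M$ equals the target on every low and high probe, and $M(p^+)-M(p^-)=-3$.

**Lemma 1 (Bound on the score).** *At every finite precision $S\le B$, with equality exactly for tight inputs. At precision $\infty$, the weight of $O$ is at most $t_1$.*

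*Proof.* Put
$$\Pi=\sum_{p\text{ low}}(M(p)+1)+\big(M(p^+)-M(p^-)+3\big).$$
By (3) and (4), every summand is a non-negative integer.

Let $p$ and $p'$ be the low and high probes of an $\mathit{Inv}$ gadget. By (2) and (3), $\mu(p')\le\frac43\cdot\frac32\,\mu(p)=2\mu(p)$. Hence $M(p')<2M(p)+6$, and so $M(p')-3\le2(M(p)+1)\le2\Pi$. Similarly, $Y\ge500e$ gives $\mu(p_i)\le\mu(p^{\rm tol})$. Hence $M(p_i)<M(p^{\rm tol})+4$, and so $M(p_i)-2\le\Pi$. Therefore
$$S-B=\sum_{p\text{ high}}\big(M(p)-\mathit{target}(p)\big)-L\Pi\ \le\ -\Pi .$$
If $S=B$, then $\Pi=0$. In that case no high probe exceeds its target, so all of them meet it. Conversely, a tight input has $S=B$.

At precision $\infty$, the weight of $O$ is $t_1$ plus $\omega$ times the score computed with $\mu$ in place of $M$, for $f(t)=\sigma\varphi(t_0+t)$. The comparisons above give $\sum_{\rm high}\mu\le2H\sum_{\rm low}\mu$. Together with (4), this makes that score non-positive. ∎

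**Lemma 2 (Tight inputs encode solutions).** *For every tight input, at any finite precision, there is a solution $x$ of $E$ with $|\sqrt\kappa\,X_i-x_i|\le0.01$ for all $i$. If $x_1\ge2$, then $\sqrt\kappa\,d<4$.*

We say that the input *encodes* $x$.

*Proof.* In the estimates, each size and each $X_i$ stands for its value multiplied by $\sqrt\kappa$. Probes and arguments of functions keep their true values. The linear constraints are homogeneous, so they are unaffected.

A probe inside the window now satisfies $ab\le\mu\le(1+\delta)ab$. By tightness, inner low probes have $ab<1$, and probes with target $3$ have $(1+\delta)ab>1$. Also $\mu(p^+)-\mu(p^-)<1$ by (3). From (b) and (4) we get
$$hY<1,\qquad \delta eY<1.$$
Each gadget $\mathit{Inv}(X,A)$ gives $X(A-h)<1<(1+\delta)X(A+h)$. Hence $X>0$ and
$$|A-1/X|\le h+\delta/X.\tag{5}$$

*The unit.* The gadget $\mathit{Inv}(e,e)$ gives $e>0$, and $Y\ge500e$ gives $eh<0.002$. So $0.748<e^2<1.002$, and $0.8<e<1.1$. Put $\eta=1/Y$. Then
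$$h<\eta\le\tfrac1{400},\qquad \delta e<\eta,\qquad\delta<2\eta,\qquad \eta Z\le\eta Z'\le0.001 .$$
By (5), $|e-1|\le|e-1/e|\le4\eta$. The first argument of every $\mathit{Inv}$ gadget is at least $e/2>0.4$, so the right side of (5) is at most $6\eta$. Replacing $1/(X+e)$ by $1/(X+1)$ costs at most $4\eta$. Thus each gadget $\mathit{Quad}(X,X')$ gives
$$\Big|\frac1{X'}-\frac1X+\frac1{X+1}\Big|\le22\eta.\tag{6}$$
For $\mathit{Quad}(Z,Z')$ this yields $1/Z'\le1/Z^2+0.022/Z'$. Hence $Z'\ge Z^2/2$, and
$$\eta\le\frac1{500Z^2}.\tag{7}$$

*The integers.* Let $g(t)=f(t+e)-f(t)$ and $G(t)=F(t+e)-F(t)$, so that $|G-g|<1$. Since $M(p_i)=G(s_i+b_i)-G(s_i)=2$, the integer $N_i=G(s_i)+1$ satisfies
$$g(s_i)<N_i<g(s_i+b_i)=g(s_i)+\mu(p_i).$$
Here $\mu(p_i)\le\frac43eh<2\eta$. So the integer $x_i=N_i-N_0$ is within $2\eta$ of $g(s_i)-g(s_0)=\mu(s_0,e,X_i)$.

The probe $(s_0,e,X_i)$ lies inside the window. Its value therefore differs from $X_i$ by at most $(|e-1|+\delta e)X_i\le5\eta X_i$. As $X_i>0.4$, we conclude that
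$$|x_i-X_i|\le10\eta X_i\le0.01.\tag{8}$$
In particular $1\le x_i\le2Z$.

*The equations.* For an equation $x_i+x_j=x_k$, we have $|x_i+x_j-x_k|\le h+0.03<1$. For an equation $x_i=c$, the constraint $ce\le X_i+h$ gives $c\le2Z$, and so $|x_i-c|\le0.01+h+4\eta c<1$. Both kinds of equation therefore hold.

Consider an equation $x_k=x_i(x_i+1)$. By (8), replacing $X_i,X_k$ by $x_i,x_k$ changes each fraction in (6) by at most $10\eta$. Using (7),
$$\Big|\frac1{x_k}-\frac1{x_i(x_i+1)}\Big|\le52\eta<\frac1{8Z^2}\le\frac1{x_k(x_k+1)}.$$
Every unit fraction other than $1/x_k$ is at distance at least $1/(x_k(x_k+1))$ from $1/x_k$. So this equation holds too.

*The flag.* If $x_1\ge2$, then $b_d\ge1.99-1.65>\frac13$. By (2), $f''\ge\frac34\kappa$ on all of $[0,\ell]$. The flag has $\mu<1$, so $\frac34d\,b_d<1$ and $d<4$. ∎

**Lemma 3 (Solutions are encoded at all large precisions).** *Let $x$ be a solution of $E$. For every sufficiently large $n$, some tight input over $\mathcal C_n$ encodes $x$. If $x_1=1$, these inputs can be chosen so that $D\to0$.*

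*Proof.* We choose ideal values, shrink them to the right scale, and then adjust the rounding errors.

*Ideal values.* Put
$$e=1,\quad Z=1+\max_ix_i,\quad Z'=Z(Z+1),\quad Y=2000Z',\quad h=\tfrac1{8Y},\quad X_i=x_i.$$
Since $x$ solves $E$, the sizes $A_1,A_2$ can be chosen so that $A=1/X$ in every gadget $\mathit{Inv}(X,A)$. In each of them $1\le X\le Z'$. For a small $\nu>0$, give the probes the sizes in the table, which also assigns targets to the guards.

| Probe | Sizes $(a,b)$ | Product $ab$ lies in | Target |
|---|---|---|---|
| low in $\mathit{Inv}(X,A)$ | $(X+\nu,\ A-h/2)$ | $(0,1)$ | $-1$ |
| high in $\mathit{Inv}(X,A)$ | $(X-\nu,\ A+h/2)$ | $(1,2)$ | $3$ |
| $p^{\rm tol}$ | $(2Y,\ 2h)$ | $(0,1)$ | $-1$ |
| $p_i$ | $(1,\ h/2)$ | $(0,1)$ | $2$ |
| $p^-$ | $(2,\ Y+\frac14)$ | $(2Y,2Y+1)$ | $2Y+2$ |
| $p^+$ | $(2+\nu,\ Y+\frac14+\nu)$ | $(2Y,2Y+1)$ | $2Y-1$ |
| flag | $(1/(2x_1),\ x_1)$ | $(0,1)$ | $-1$ |

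Choose positive positions with $s_i-s_0=x_i$, the inner probes strictly inside the window, and the guards strictly outside it on their prescribed sides. All variables are now positive, and all linear constraints hold strictly.

For a probe $p$, let $\pi_p$ be its ideal product, $k_p$ its target, and $\gamma_p=(k_p-\pi_p)/4$. The table shows that $|\gamma_p|<\frac12$. Fix $\varepsilon>0$ with $6\varepsilon<\frac12-|\gamma_p|$ for all $p$.

*Scaling.* Since $\varphi'$ is continuous and strictly monotone on $\mathbb I$, there is an arbitrarily small $\tau>0$ for which $\beta=\sigma\rho\varphi'(t_0+\tau)$ is irrational. Choose it so that $\tau$ times the number of variables is less than $\rho$. Let $\lambda=(n|\varphi''(t_0+\tau)|)^{-1/2}$. Replace each ideal size $u$ by $\lambda u$ and each ideal position $u$ by $\tau+\lambda u$, and round to the grid.

Apart from non-negativity, the constraints involve positions only through their differences. They therefore hold with slack of order at least $n^{-1/2}$. So the following facts survive if each variable is moved by a bounded number of grid steps:

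- the hypotheses of (R) hold for large $n$;
- $\mu(p)\to\pi_p$ for every probe $p$, by (3) and the continuity of $\varphi''$;
- $\mu(s_0,e,X_i)\to x_i$ and $\sqrt\kappa\,X_i\to x_i$, for the same reason.

*Adjusting the errors.* As $\beta$ is irrational, there is $J$ such that every real is within $\varepsilon/2$ of one of $0,\beta,\dots,J\beta$ modulo $1$. If $u\to\tau$ as $n\to\infty$, the mean value theorem gives $f(u+j\rho/n)-f(u)\to j\beta$ for each $j\le J$. All corners tend to $\tau$. So, for large $n$, moving a corner by at most $J$ grid steps brings its $f$-value within $\varepsilon$ of any prescribed residue modulo $1$.

Take a probe $p=(t,a,b)$ other than $p_1,\dots,p_m$, and write $\gamma=\gamma_p$. Move $t$, then $a$, then $b$, so that modulo $1$ and within $\varepsilon$,
$$f(t)\equiv-\gamma,\qquad f(t+a)\equiv\gamma,\qquad f(t+b)\equiv\gamma.\tag{9}$$
These probes have pairwise disjoint variables, so the choices do not interfere.

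For $p_i$ with $i\ge1$, the size $e$ has already been fixed by $p_0$, which has the same $\gamma$. Move $s_i$ and then $b_i$ to obtain the first and third congruences in (9). The second then holds within $3\varepsilon+o(1)$, because
$$f(s_i+e)=f(s_i)+f(s_0+e)-f(s_0)+\mu(s_0,e,X_i),$$
and the last term tends to the integer $x_i$.

For every probe it follows that, within $5\varepsilon+o(1)$,
$$f(t+a+b)=\mu(p)+f(t+a)+f(t+b)-f(t)\equiv\pi_p+3\gamma=k_p-\gamma\equiv-\gamma.$$
By the choice of $\varepsilon$, these residues determine the nearest integers. Thus $F-f$ is close to $\gamma$ at $t$ and $t+a+b$, and close to $-\gamma$ at the other two corners. The four deviations sum to at most $10\varepsilon+o(1)$, which is less than $1$. So the integer $M(p)$ is within less than $1$ of $\pi_p+4\gamma=k_p$, and equals $k_p$. The input given by (R) is therefore tight, and it encodes $x$.

*The case $x_1=1$.* Now $X_1-\frac32e<0$ for large $n$, so we may choose the three flag variables again, starting with $b_d=\rho/n$.

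One grid step changes $f$, in the direction $\sigma$, by at least $\rho\min_{\mathbb I}\varphi'$ and at most $\frac14$. So it changes $F$ by $0$ or $\sigma$. Moreover, both changes occur among any $J'$ consecutive steps, for some $J'$ independent of $n$.

The value $M(t_d,d,b_d)$ is the change of $F$ on the step starting at $t_d+d$, minus its change on the step starting at $t_d$. We can thus choose $t_d$ among the first $J'$ grid points, and then $d$ among the last $J'$ grid points of $[0,\rho]$, so that this value is $-1$. The hypotheses of (R) still hold, and $D=1-d/\rho\le J'/n$. ∎

The three lemmas give a statement about rounding errors alone.

**Proposition 1.** *Let $\varphi$ be curved. If $E$ has a solution, then the score of $K_E$ attains its bound $B$ at every sufficiently large finite precision. Otherwise it attains $B$ at no finite precision.*

*Proof of Theorem 2.* Identify machines with positive integers. Fix a polynomial $P$ such that $z$ halts if and only if $P(z,\bar u)=0$ has a solution in positive integers. Normalize
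$$(x_1-2)\,P(x_2,\bar u)=0$$
to a system, and add the equation $x_2=z$. The resulting system $E$ always has a solution with $x_1=2$. If $z$ halts, it also has one with $x_1=1$. If $z$ does not halt, all its solutions have $x_1=2$. Let $K_z=K_E$. Only one constant of $E$ depends on $z$, so the number of probes, and hence of hidden names, is fixed.

At precision $\infty$, set all inputs to $0$. Every probe then has $\mu=0$, so $O=\varphi(t_1)$, which is maximal by Lemma 1. Since $\varphi(t_1)>0=D$, we get $\deg_\infty=0$.

For large finite $n$, tight inputs exist by Lemma 3. The points $t_1+\omega(B-1)/n$ and $t_1+\omega B/n$ lie in $\mathbb I$, and the choice of $\omega$ makes $n\varphi$ increase by at least $1$ between them. Hence $\varphi_n$ is strictly larger at the second point. By Lemma 1, the states maximizing $O$ are exactly those with tight inputs. Their degree in $O$ tends to $\varphi(t_1)\in(0,1)$.

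If $z$ halts, Lemma 3 provides such states with $D\to0$, and (1) gives $\deg_n\to0$. If $z$ does not halt, Lemma 2 shows that all such states have $D>1-4/(\rho\sqrt\kappa)$, where $\kappa\ge n\min_{\mathbb I}|\varphi''|$. For large $n$ they all satisfy $O\le D$, so $\deg_n=1$. ∎

**Corollary 1 (No test for convergence, no computable precision).** *Let $\varphi$ be curved, let $\alpha\in(0,1]$ be rational, and let $Q$ be the query $\mathbf T(O)\sqsubseteq D\ge\alpha$. For feedforward KBs $K$ with one hidden layer:*

1. *It is undecidable whether $K$ eventually entails $Q$, and whether the answer at all large precisions equals the fuzzy answer. Both claims persist if $n$ is restricted to any fixed infinite set, such as the powers of two.*
2. *If $\varphi$ is also effective, no total computable function of $K$ bounds the precision from which the answers equal the fuzzy answer, for those $K$ where such a precision exists.*

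*Proof.* The first item is immediate from Theorem 2. Suppose $N$ were a bound as in the second. Then $z$ does not halt if and only if $K_z\models_nQ$ for some finite $n\ge N(K_z)$. This would make non-halting recursively enumerable. ∎

## 5 $\Sigma^0_2$ lower bound for eventual entailment

In Theorem 2 the answer always settles, though on a value that cannot be computed. Two inclusions in $\mathcal T$ allow it to change as often as a given computation requires.

**Theorem 3 (Exact complexity of eventual entailment).** *Let $\varphi$ be curved and effective. Eventual entailment is $\Sigma^0_2$-complete, and so is the question whether the answer to a query is the same at all large precisions. Hardness holds even if $\mathcal A$ is empty, $\mathcal D$ is acyclic, $\mathcal T$ has two inclusions, and the query is $\mathbf T(C_1)\sqsubseteq C_2\ge1$ for concept names $C_1,C_2$.*

Given a system $E$ with $m\ge2$, let $K'_E$ have the inputs and hidden names of $K_E$ and one more input $U$. Add four distinguished names with weights
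$$O_0:\ t_1,\qquad O_1:\ t_1+\omega(S/n-BU),\qquad C_1:\ t_0+X_1,\qquad C_2:\ t_0+X_2,$$
and let
$$\mathcal T=\{\top\sqsubseteq U>0,\quad O_0\sqsubseteq O_1\ge1\}.$$
Let $Q$ be the query in the theorem. Define pairs $r_i=(2^i,2^{i+1})$ for even $i\ge0$, and $r_i=(2^i,2^{i-1})$ for odd $i$.

**Lemma 4.** *Suppose that the solutions of $E$, projected onto $(x_1,x_2)$, form exactly the set $\{r_0,\dots,r_j\}$. Then, for all large $n$, $K'_E\models_nQ$ if and only if $j$ is even.*

*Proof.* The first inclusion says that $nU\ge1$, and the second that $O_0\le O_1$. Given the first, Lemma 1 shows that the integer $S-B\cdot nU$ is at most $0$, with equality exactly when the input is tight and $U=1/n$. If this integer is negative and $n$ is large, the choice of $\omega$ gives
$$O_1\le\varphi_n(t_1-\omega/n)<\varphi_n(t_1)=O_0.$$
So, for large $n$, the states are given exactly by the tight inputs with $U=1/n$. Each encodes a solution by Lemma 2, and one encodes the pair $r_j$ by Lemma 3. In particular, a canonical model exists.

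Let $c=\min_{\mathbb I}|\varphi''|$. Since $cn\le\kappa\le\frac43cn$, a state encoding $x$ has
$$0.85\,x_i\le\sqrt{cn}\,X_i\le1.01\,x_i .$$
Suppose one encoded integer is at least twice another, in the same state or in different states. The corresponding values of $X$ then differ by at least $0.69/\sqrt{cn}$. As $\varphi'$ is bounded below on $\mathbb I$ by a positive constant, the degrees $\varphi_n(t_0+X)$ are strictly ordered in the same way for large $n$.

It follows that every state maximizing $C_1$ encodes $r_j$. Such a state has $C_1<C_2$ if $j$ is even, and $C_1>C_2$ if $j$ is odd. ∎

*Proof of Theorem 3.* Both problems are in $\Sigma^0_2$, because $K\models_nQ$ is uniformly decidable. For hardness we reduce from the finiteness of the $z$-th recursively enumerable set $W_z$, which is $\Sigma^0_2$-complete (Soare 1987).

By the recursion theorem, we can compute from $z$ a program that enumerates a set of pairs and has access to its own index. From this index it computes a system $E$ whose solutions project onto the set it enumerates, and then the KB $K'_E$. It runs in stages $j=0,1,2,\dots$, each with three steps.

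1. Output $r_j$.
2. Search for $n>j$ such that $K'_E\models_nQ$ if $j$ is even, or $K'_E\not\models_nQ$ if $j$ is odd.
3. If $j$ is even, wait until more than $j/2$ elements of $W_z$ have appeared.

The search in step 2 always ends. Otherwise the program would enumerate exactly $r_0,\dots,r_j$, and by Lemma 4 every large $n$ would end the search.

If $W_z$ is finite, the program waits forever at an even stage. By Lemma 4, $K'_E$ then eventually entails $Q$. If $W_z$ is infinite, every stage is completed, so both answers occur at arbitrarily large precisions. Since $K'_E$ is computable from $z$, both problems are $\Sigma^0_2$-hard. ∎

## 6 Recovering convergence by relaxing typicality

The construction of Section 4 relies on the fact that a difference of a single truth degree decides whether an element is typical. In feedforward KBs, a slack larger than the rounding error removes this effect. The argument is the standard one for approximate optimizers (Rockafellar and Wets 1998, Chapter 7).

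Write $C^{(n)}(y)$ for the degree of $C$ on input $y$ at precision $n$. Let $\mathit{Opt}$ be the set of real inputs maximizing $C^{(\infty)}$. Let $\mathit{Opt}_n$ be the set of inputs over $\mathcal C_n$ on which $C^{(n)}$ is within $n^{-1/2}$ of its maximum.

**Proposition 2 (Convergence with slack).** *If $K$ is feedforward and $\varphi$ is Lipschitz, then for all concepts $C$ and $D$,*
$$\min_{y\in\mathit{Opt}_n}D^{(n)}(y)\ \longrightarrow\ \min_{y\in\mathit{Opt}}D^{(\infty)}(y).$$

*Proof.* By induction along the network and then on concepts, $C^{(\infty)}$ and $D^{(\infty)}$ are Lipschitz. On inputs over $\mathcal C_n$ they differ from $C^{(n)}$ and $D^{(n)}$ by at most a constant times $1/n$. The same bound follows for the difference between the maxima of $C^{(n)}$ and $C^{(\infty)}$.

Rounding a point of $\mathit{Opt}$ therefore gives a point of $\mathit{Opt}_n$ for large $n$. So the upper limit of the left side is at most the right side. Conversely, every accumulation point of a sequence $y_n\in\mathit{Opt}_n$ lies in $\mathit{Opt}$. By compactness, the lower limit of the left side is at least the right side. ∎

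## 7 Related Work

The closest earlier results are those of Giordano and Theseider Dupré (2022), who introduced the rounded semantics, and of Alviano et al. (2023), who determined its complexity. Both concern one truth space at a time. For propositional Łukasiewicz logic, validity over $[0,1]$ reduces to validity over a finite truth space of computable size (Aguzzoli and Ciabattoni 2000). Corollary 1 shows that, for curved effective activations, weighted KBs have no computable precision beyond which the answers can be trusted. The known undecidability results for fuzzy DLs (Cerami and Straccia 2011; Borgwardt and Peñaloza 2012) use roles and general inclusions, and Theorem 2 uses neither.

In neural network verification, Giacobbe et al. (2020) observed that robustness need not be monotone in the number of bits. Henzinger et al. (2021) and Alsmann et al. (2026) give complexity bounds for quantized networks with piecewise linear activations, when the arithmetic is specified in the instance. Isac et al. (2023) prove that real-valued verification, for a family of activations that includes the logistic function, is equivalent to Tarski's exponential function problem. The lower bounds here concern all large precisions together, and depend on no conjecture.

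Several ingredients of the reduction come from elsewhere. Obtaining products from sums and reciprocals, through $1/x-1/(x+1)=1/(x^2+x)$, is the device of Abrahamsen et al. (2018). Working at a very small scale, where a curved constraint behaves like its quadratic approximation, follows Miltzow and Schmiermann (2021). Brown and Konieczny (2025) use mixed differences of rounded Hardy field functions, together with density modulo $1$, to define multiplication and prove full first-order theories undecidable. A network with one hidden layer offers neither quantifier alternation nor equality tests. Their place is taken here by the use of extreme rounding errors as certificates, and by the score of Lemma 1, which enforces all certificates through a single maximization.

## 8 Conclusions

The behaviour of finitely-valued entailment as the number of truth degrees grows depends sharply on the activation. Eventual entailment is decidable for rational piecewise affine activations. One curved piece makes it undecidable, even with one hidden layer of fixed width. If the activation is also effective, the general problem is $\Sigma^0_2$-complete. Among activations with finitely many $C^3$ pieces, decidability is thus left open only for piecewise affine ones with some irrational coefficient or breakpoint.

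The networks in the reduction are specially designed, and their fuzzy output has many maximizers. The results rule out a general algorithm, and do not say how often the phenomenon occurs in trained networks. For feedforward networks with Lipschitz activations, Proposition 2 gives a way to avoid it. Two questions remain: whether Theorem 3 holds with empty $\mathcal T$, and how to extend the relaxed semantics to cyclic KBs, where rounding can destroy the states themselves.
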